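# Remote Estimation with an Energy Harvesting Sensor over a Packet-Drop Channel: Joint Optimality and the Geometric Drop Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayyar, Başar, Teneketzis and Veeravalli showed that threshold transmission and a Kalman-like estimator are jointly optimal for an energy harvesting sensor whose packets always arrive. We extend their theorem to lossy channels. Deliveries are acknowledged, and the estimator cannot distinguish a lost packet from silence. The source is a symmetric unimodal random walk, a scaled orthogonal linear system with isotropic unimodal noise, or a suitable product of such components. The distortion grows with the error, and the price of energy is convex and nondecreasing. If a packet sent with $u$ units of energy is lost with probability $p^u$, we prove that the Kalman-like estimator is globally optimal and that the optimal transmit energy increases with the error. This holds for every $p$, every battery size and Markov harvesting. For an on-off transmitter we also prove that the thresholds decrease with the stored energy. The geometric law is necessary. On any other irreducible Markov fading channel with strictly decreasing drop probabilities, some scalar Gaussian source and harvest sequence make the Kalman-like estimator strictly suboptimal.

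## I. Introduction

A sensor that lives on harvested energy cannot report every observation. It has to select the observations that are worth a packet, and the receiver has to track the source between packets. The two designs are coupled because the absence of a packet carries information. The simplest receiver is the *Kalman-like* estimator, which copies each delivered sample and otherwise propagates its previous estimate through the source dynamics. The question is whether any pair of strategies can beat the best pair that uses this estimator.

Nayyar, Başar, Teneketzis and Veeravalli [1, Theorems 3 and 5] proved that no pair can, and that the best sensor strategy is a threshold rule. They treated symmetric unimodal walks on the integers and isotropic Gaussian sources with scaled orthogonal dynamics, building on the majorization arguments of [2], [3]. Their channel is perfect. On a wireless link, the sensor may spend its energy and still fail to deliver the sample.

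Joint optimality over lossy links is known when energy has a price but is not stored. Independent drops are treated in [4], fading and power control in [5], [6], and partially observed channel states in [7]. A result for general Gauss–Markov vectors, again without a battery, is stated in [8]; we do not use it. For energy harvesting, [9] treats i.i.d. sources and reliable packets. The papers [10]–[12] have both a battery and drops, but their decisions do not depend on the realized estimation error. The closest work is that of Ward and Martins [13], in which the estimator also sees failed attempts. For a scalar Gaussian source with memory, they show that thresholds are best *among symmetric strategies* if the drop probabilities are *small enough*. See [14] for a survey. We know of no earlier joint optimality theorem for a source with memory that allows both a battery and packet drops.

The combination creates a difficulty that neither feature has alone. When nothing arrives, the sensor may have seen a small error and kept its energy, or seen a large error and wasted it. Conditional on a low battery level, the estimator's belief can therefore be concentrated *away* from its center. The argument of [1] needs this belief to be unimodal at every battery level.

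Under the assumptions of Section II, we prove the following.

1. If a packet sent with $u$ units is lost with probability $p^u$, then the Kalman-like estimator is globally optimal, and the transmit energy is an increasing function of the error (Theorem 1). This drop law is the one used in [10]. It includes the ordinary erasure channel with any erasure probability. The case $p=0$ contains both theorems of [1].
2. For an on-off transmitter on such a channel, more stored energy never raises the threshold (Theorem 2). This is not shown in [1] even for $p=0$.
3. Among irreducible Markov fading channels with strictly decreasing drop probabilities, the geometric law with a single $p$ is the only one for which the Kalman-like estimator is always optimal (Theorem 3). In particular, the structure found in [5], [6] for general drop laws does not survive the addition of a battery.

### A. Notation

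Capital letters denote random variables, and $X_{a:b}=(X_a,\dots,X_b)$. We write $x^+=\max(x,0)$ and use the convention $0^0=1$. Vectors are compared componentwise. All functions and strategies are Borel measurable.

### B. Organization

Section II gives the model, and Section III sets up two dynamic programs. Section IV proves joint optimality and describes the thresholds. Section V treats other drop laws. Special cases and infinite horizons appear in Section VI, and Section VII concludes. Appendices A to D contain the remaining proofs.

## II. Problem Formulation

### A. The System Model

*Source.* The state space is a product $\mathcal X=\mathcal X^1\times\dots\times\mathcal X^M$. Each *block* $\mathcal X^i$ is one of the following:

- $\mathbb Z$, with the absolute value $|\cdot|$;
- a space $\mathbb R^n$, with the Euclidean norm $|\cdot|$;
- a cyclic group $\mathbb Z_m$, with $|x|=1$ for all $x\ne0$ and $|0|=0$.

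Let $\nu$ be the product of the counting and Lebesgue measures on the blocks, and put $[x]=(|x^1|,\dots,|x^M|)$. We call a function $h$ on $\mathcal X$ *increasing* if $[x]\le[x']$ implies $h(x)\le h(x')$, and *decreasing* if $-h$ is increasing. The source obeys

$$X_t=AX_{t-1}+Z_t,\qquad X_0=0 .$$

*Battery.* The stored energy $E_t$ lies in $\mathcal E=\{0,\dots,B\}$. An environment state $S_t$ takes values in a finite set $\mathcal S$ and determines a peak energy $L(S_t)\in\{0,\dots,B\}$. The sensor spends an integer amount $0\le U_t\le\min(E_t,L(S_t))$ and harvests an integer amount $N_t\ge0$, so that

$$E_{t+1}=\min(E_t-U_t+N_t,\,B).$$

Given the past, the law of $(S_{t+1},N_t)$ depends only on $t$ and $S_t$. The variables $E_1$, $(S_t)$ and $(N_t)$ are jointly independent of the source.

*Channel.* Independently of everything else given $(S_t,U_t)$, no packet is delivered at time $t$ with probability $q(S_t,U_t)$, where $q(s,0)=1$. The estimator receives $Y_t=(X_t,E_t,U_t)$ upon a delivery and $Y_t=\epsilon$ otherwise.

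### B. Decision Strategies

A sensor strategy $\mathbf f$ chooses $U_t$, possibly at random, from $(X_{1:t},E_{1:t},S_{1:t},U_{1:t-1},Y_{1:t-1})$. An estimation strategy $\mathbf g$ produces $\hat X_t=g_t(S_{1:t},Y_{1:t})\in\mathcal X$. The Kalman-like strategy $\mathbf g^*$ starts from $\hat X_0=0$ and sets

$$\hat X_t=\begin{cases}X_t,&Y_t\neq\epsilon,\\ A\hat X_{t-1},&Y_t=\epsilon.\end{cases}$$

It uses neither the environment state nor the energy information in the packets.

### C. The Optimization Problem

**Problem 1.** Minimize, over all pairs $(\mathbf f,\mathbf g)$, the cost

$$\mathcal J(\mathbf f,\mathbf g)=\mathbb E\sum_{t=1}^T\big[c_t(S_t,U_t)+\rho_t(X_t-\hat X_t)\big].$$

We use the following assumptions.

**(A1)** The map $A$ acts blockwise. It is the identity on each discrete block and a positive multiple of an orthogonal matrix on each Euclidean block. The $Z_t$ are independent and have decreasing densities $\mu_t$ with respect to $\nu$.

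**(A2)** Each $\rho_t\ge0$ is increasing, and $\mathbb E\,\rho_t(d+X_t-A^{t-l}X_l)<\infty$ for all $d\in\mathcal X$ and $0\le l\le t$.

**(A3)** Each price $c_t(s,\cdot)$ is nondecreasing and convex on $\{0,\dots,L(s)\}$, with $c_t(s,0)=0$.

**(G)** There is $p\in[0,1)$ such that $q(s,u)=p^u$ for all $s$ and $0\le u\le L(s)$.

**Discussion of the Approach.** We fix an arbitrary estimator and compare the sensor's value functions at pairs of mirror-image points. Reflecting the estimator's outputs toward the last delivered sample does not increase the cost, and finitely many reflections produce $\mathbf g^*$. This is the method of polarization [15], [16]. For comparisons of moving and fixed targets by rearrangement, see [17], [18]. The new ingredient is a two-point inequality that compares *different battery levels* with geometric weights, together with an exchange argument showing that the sensor's minimization preserves it.

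## III. Preliminary Results

Assumptions (A1)–(A3) and (G) are in force in Sections III and IV.

Under $\mathbf g^*$, let $D_t=X_t-A\hat X_{t-1}$. Then $D_{t+1}=Z_{t+1}$ after a delivery and $D_{t+1}=AD_t+Z_{t+1}$ otherwise. Define $J_{T+1}=0$ and

$$H_t(d,e,s)=\rho_t(d)+\mathbb E\big[J_{t+1}(Ad+Z_{t+1},\min(e+N_t,B),S_{t+1})\mid S_t=s\big],\tag{1}$$

$$K_t(e,s)=H_t(0,e,s),$$

$$Q_t(d,e,s,u)=c_t(s,u)+p^uH_t(d,e-u,s)+(1-p^u)K_t(e-u,s),\tag{2}$$

$$J_t(d,e,s)=\min_{0\le u\le\min(e,L(s))}Q_t(d,e,s,u).\tag{3}$$

Let $u_t^*(d,e,s)$ be the smallest minimizer in (3), and let $\mathbf f^*$ be the strategy $U_t=u_t^*(D_t,E_t,S_t)$.

**Lemma 1.** *The pair $(\mathbf f^*,\mathbf g^*)$ has cost $\mathbb E J_1(Z_1,E_1,S_1)$. The functions $J_t$, $H_t$ and $K_t$ are finite and nonincreasing in $e$.*

*Proof.* Equations (1)–(3) evaluate $\mathbf f^*$ against $\mathbf g^*$. The cost of never transmitting is an upper bound, and it is finite by (A2). Monotonicity follows by backward induction, because an action feasible at level $e$ is feasible at level $e+1$. ∎

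### A. Reduction to a Random Walk

The process $A^{-t}X_t$ has independent increments $A^{-t}Z_t$, whose densities are decreasing. Its distortion at time $t$ is $d\mapsto\rho_t(A^td)$, which is increasing. This change of coordinates preserves (A2), the order $[d]\le[d']$ and the Kalman-like form of the estimator. **We therefore take $A$ to be the identity in the proofs of Theorems 1 and 2.**

### B. An Auxiliary Problem

For a function $F$ on $\mathcal X\times\mathcal E$, define

$$P_tF(x,e)=\mathbb EF(x+Z_t,e),$$

$$\Psi_{t,s}F(x,e)=\min_{0\le u\le\min(e,L(s))}\big\{c_t(s,u)+p^uF(x,e-u)+(1-p^u)K_t(e-u,s)\big\}.$$

An *offset table* $a$ assigns a point $a_t(\omega)\in\mathcal X$ to every $t\le T$ and every environment history $\omega=s_{1:t}$. It has finitely many entries. Given $a$, set $V^a_{T+1}=0$ and

$$G^a_t(x,e,\omega)=\rho_t(x-a_t(\omega))+\mathbb E\big[V^a_{t+1}(x+Z_{t+1},\min(e+N_t,B),(\omega,S_{t+1}))\mid S_t=s_t\big],\tag{4}$$

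$$V^a_t(\cdot,\cdot,\omega)=\Psi_{t,s_t}G^a_t(\cdot,\cdot,\omega).\tag{5}$$

In this problem the estimator outputs the offsets until the first delivery, which carries the terminal cost $K_t$. The functions $G_t^a$, $V_t^a$ and $P_tV_t^a$ are finite by (A2). For the zero table, $G_t^0=H_t$ and $V_t^0=J_t$.

## IV. Characterizing Optimal Strategies

### A. Definitions

**Definition 1 (Mirror).** Choose a block $i$ and an ordered pair $(b,b')$ of distinct points of $\mathcal X^i$. The associated *mirror* $\sigma$ leaves the other blocks unchanged. On block $i$ it is

- the map $x\mapsto b+b'-x$, if the block is $\mathbb Z$;
- the reflection in the perpendicular bisector of $b$ and $b'$, if the block is Euclidean;
- the transposition of $b$ and $b'$, if the block is $\mathbb Z_m$.

Its *near side* is $\mathcal X_\sigma=\{x:|x^i-b|\le|x^i-b'|\}$.

In all three cases, $\sigma$ is a $\nu$-preserving involution. The sets $\mathcal X_\sigma$ and $\sigma\mathcal X_\sigma$ cover $\mathcal X$ and meet exactly at the fixed points of $\sigma$. Moreover,

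$$[\sigma x-\sigma z]=[x-z]\quad(x,z\in\mathcal X),\qquad [x-z]\le[x-\sigma z]\quad(x,z\in\mathcal X_\sigma).\tag{6}$$

The *fold* $\tilde z$ of a point $z$ is the member of $\{z,\sigma z\}$ that lies in $\mathcal X_\sigma$. Tables are folded entry by entry.

**Definition 2 (Relation $\preceq_\sigma$).** For $F,G:\mathcal X\times\mathcal E\to[0,\infty)$, we write $F\preceq_\sigma G$ if

$$F(x,e_1)+\theta F(\sigma x,e_2)\le G(y,e_1)+\theta G(\sigma y,e_2)\tag{7}$$

for all $x\in\mathcal X_\sigma$, $y\in\{x,\sigma x\}$, $e_1\ge e_2$ and $0\le\theta\le p^{e_1-e_2}$.

The weight has a simple meaning. A sensor that has spent $j$ more units is $p^j$ times as likely to be still waiting for a delivery. The left side of (7) places the larger weight and the fuller battery on the near side. The relation is preserved by sums and by nonnegative mixtures.

### B. Analysis

**Lemma 2.** *Fix a mirror $\sigma$.*

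(a) *If $\rho\ge0$ is increasing and $z\in\mathcal X$, then $\rho(\cdot-\tilde z)\preceq_\sigma\rho(\cdot-z)$, where both functions are regarded as constant in $e$.*

(b) *If $F\preceq_\sigma G$ and $n\ge0$ is an integer, the relation persists when $e$ is replaced by $\min(e+n,B)$ in both functions.*

(c) *If $F\preceq_\sigma G$ and $P_tF$, $P_tG$ are finite, then $P_tF\preceq_\sigma P_tG$.*

(d) *If $F\preceq_\sigma G$, then $\Psi_{t,s}F\preceq_\sigma\Psi_{t,s}G$.*

*Proof.* See Appendix A. ∎

**Claim 1.** *For every table $a$, mirror $\sigma$, time $t$ and history $\omega$,*

$$G^{\tilde a}_t(\cdot,\cdot,\omega)\preceq_\sigma G^a_t(\cdot,\cdot,\omega),\qquad V^{\tilde a}_t(\cdot,\cdot,\omega)\preceq_\sigma V^a_t(\cdot,\cdot,\omega).$$

*Proof.* The second relation is trivial at time $T+1$. If it holds at time $t+1$, then Lemma 2(a)–(c) and (4) give the first relation at time $t$. Lemma 2(d) and (5) then give the second. ∎

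**Lemma 3.** *For every table $a$ and all $t$, $e$ and $\omega=s_{1:t}$,*

$$\mathbb EV^a_t(Z_t,e,\omega)\ge\mathbb EJ_t(Z_t,e,s_t).$$

*Proof.* Suppose some entry of $a$ has a nonzero component $b'$ in block $i$. Take the mirror of the pair $(0,b')$ in that block. Then $0\in\mathcal X_\sigma$. Claim 1 and Lemma 2(c), used with $x=y=0$ and $\theta=0$, give

$$\mathbb EV^{\tilde a}_t(Z_t,e,\omega)\le\mathbb EV^a_t(Z_t,e,\omega).$$

Folding sends the chosen component to zero and leaves all zero components at zero. Finitely many folds therefore lead to the zero table. ∎

**Lemma 4.** *For $e_1\ge e_2$ and $0\le\theta\le p^{e_1-e_2}$, the function $H_t(\cdot,e_1,s)-\theta H_t(\cdot,e_2,s)$ is increasing.*

*Proof.* It suffices to compare distinct points $d,d'$ that differ in one block $i$, with $|d^i|\le|d'^i|$. Take the mirror of $(d^i,d'^i)$. Both $0$ and $d$ lie on its near side, and $\sigma d=d'$. The zero table is its own fold, so Claim 1 gives $H_t\preceq_\sigma H_t$. Now use (7) with $x=d$ and $y=d'$. ∎

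**Theorem 1.** *Under (A1)–(A3) and (G), the following hold.*

1. *The pair $(\mathbf f^*,\mathbf g^*)$ attains the minimum in Problem 1.*
2. *The function $u_t^*(\cdot,e,s)$ is increasing. In particular, for a source with one block there are thresholds $r_t^1(e,s)\le\dots\le r_t^{L(s)}(e,s)$ in $[0,\infty]$ such that*

$$U_t\ge j\ \text{ if }\ |X_t-A\hat X_{t-1}|>r_t^j(E_t,S_t),\qquad U_t<j\ \text{ if }\ |X_t-A\hat X_{t-1}|<r_t^j(E_t,S_t).$$

*Proof.* 1) Fix any $\mathbf g$. The sensor faces a Markov decision problem with state $(X_t,E_t,I_t)$, where $I_t=(S_{1:t},Y_{1:t-1})$. The action sets are finite and the costs are nonnegative, so the Bellman recursion gives the optimal cost over all randomized, history-dependent strategies [19]. Let $W_t$ be the value function, with $W_{T+1}=0$. We show by backward induction on $t$ that

$$\mathbb EW_t(m+Z_t,e,\iota)\ge\mathbb EJ_t(Z_t,e,s_t)\quad\text{for all }m\in\mathcal X,\ e\in\mathcal E,\ \iota=(s_{1:t},y_{1:t-1}).\tag{8}$$

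This is trivial at time $T+1$. Assume it at all times after $t$, and fix $m$ and $\iota$.

For $k\ge t$ and a history $\omega=s_{1:k}$ that extends $s_{1:t}$, let $\iota_\omega$ be the value of $I_k$ when the environment follows $\omega$ and nothing is delivered at times $t,\dots,k-1$. Let $m+a_k(\omega)$ be the output of $g_k$ when, in addition, nothing is delivered at time $k$. Set all other entries of $a$ to zero. We claim that

$$W_k(m+x,e,\iota_\omega)\ge V^a_k(x,e,\omega)\qquad(t\le k\le T+1).\tag{9}$$

This follows from a second backward induction, on $k$. Suppose the sensor pays $c_k(s_k,u)$ to spend $u$ units at time $k$.

- With probability $p^u$ nothing is delivered. By (9) at time $k+1$, the current distortion plus the expected future cost is at least $G^a_k(x,e-u,\omega)$.
- With probability $1-p^u$ the packet is delivered. The current distortion is at least $\rho_k(0)$. Condition on $(S_{k+1},N_k)$, which is independent of $Z_{k+1}$, and apply (8) at time $k+1$ with $m+x$ in place of $m$. The current distortion plus the expected future cost is then at least $K_k(e-u,s_k)$.

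Minimizing over $u$ proves (9). Taking $k=t$ in (9) and applying Lemma 3 proves (8).

Finally, (8) with $t=1$ and $m=0$ gives $\mathcal J(\mathbf f,\mathbf g)\ge\mathbb EJ_1(Z_1,E_1,S_1)$ for every $\mathbf f$. By Lemma 1, $(\mathbf f^*,\mathbf g^*)$ attains this bound.

2) Up to a term that does not depend on $d$, the difference $Q_t(d,e,s,u)-Q_t(d,e,s,u+1)$ equals

$$p^u\big[H_t(d,e-u,s)-pH_t(d,e-u-1,s)\big].$$

This is increasing in $d$ by Lemma 4. Hence an action that is strictly better than all smaller actions at $d$ remains so at every $d'$ with $[d']\ge[d]$. The smallest minimizer is therefore increasing. For one block, take $r_t^j(e,s)=\inf\{|d|:u_t^*(d,e,s)\ge j\}$. ∎

### C. Optimal Thresholds

The thresholds are computed from (1)–(3). By Lemma 4, the value functions depend on $d$ only through $[d]$. The next result describes the dependence on the battery level.

**Theorem 2.** *Assume (A1)–(A3) and (G).*

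1. *The energy $e-u_t^*(d,e,s)$ kept in reserve is nondecreasing in $e$.*
2. *If $L(s)\le1$ for all $s$, then $u_t^*(d,e,s)$ is nondecreasing in $e$. For a source with one block and a state with $L(s)=1$, this gives*

$$r_t^1(1,s)\ge r_t^1(2,s)\ge\dots\ge r_t^1(B,s).$$

*Proof.* See Appendix B. ∎

## V. General Fading Channels

We now drop (G). In this section, $(S_t)$ is a fixed irreducible time-homogeneous Markov chain and $1\le\max_sL(s)\le B$. We assume that

$$1=q(s,0)>q(s,1)>\dots>q(s,L(s))\ge0\qquad\text{for every }s.$$

**Theorem 3.** *For such a channel and battery size, the following are equivalent.*

(a) *Condition (G) holds.*

(b) *For every horizon, initial condition and harvest process, and every source and cost satisfying (A1)–(A3), some optimal pair uses $\mathbf g^*$.*

*If (G) fails, there is an instance with $\inf_{\mathbf f}\mathcal J(\mathbf f,\mathbf g^*)>\inf_{\mathbf f,\mathbf g}\mathcal J(\mathbf f,\mathbf g)$ of the following kind. The source is $X_t=\lambda X_{t-1}+Z_t$ on $\mathbb R$, with $\lambda>0$ and nondegenerate Gaussian noise. The distortion is the squared error and the price is zero. The values $S_1$, $E_1$ and $N_1$ are deterministic, and $N_t=0$ for $t\ge2$.*

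*Proof.* Theorem 1 shows that (a) implies (b). Appendix C constructs the instance. ∎

The mechanism is as follows. Off the geometric law, there are situations where spending now is best for the current estimate and waiting is best for a later one. For a suitable $\lambda$, two different spending plans are tied in the small-noise limit. The sensor can choose between them according to the sign of the error, and the estimator can exploit that choice.

For example, take one channel state, $L=B=E_1=T=2$, no harvest, $q(1)=1/2$ and $q(2)=3/8$. Let $\lambda=1$ and $X_1\sim\mathcal N(0,1)$, and let the variance of $Z_2$ tend to zero. The best cost with $\mathbf g^*$ tends to $3/4$, which is the limiting cost of both spending plans $(2,0)$ and $(1,1)$. Formula (12) below gives a pair whose cost tends to $3/4-1/(40\pi)$.

## VI. Special Cases

*1) Perfect channel.* Take one environment state, $L=1$, $p=0$ and $c_t(s,u)=cu$. With the single block $\mathbb Z$, Theorem 1 contains [1, Theorem 3]. With a single Euclidean block, it contains [1, Theorem 5]. Theorem 2 adds the ordering of the thresholds.

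*2) Erasures and outages.* If $L(s)\le1$ and every attempt is lost with the same probability $p$, then (G) holds. Theorems 1 and 2 thus apply to an erasure link with Markov harvesting and known outage periods. Setting $N_t=0$ gives a fixed budget of attempts. By Theorem 3, the general guarantee is lost once two usable states of an irreducible chain have different drop probabilities.

*3) Other sources.* Assumption (A1) covers lazy symmetric nearest-neighbor walks on $\mathbb Z^M$ whose holding probability is at least the probability of each single move. It also covers the $m$-ary symmetric Markov source whose holding probability is at least $1/m$. Coordinatewise monotone distortions, such as the $\ell^1$ and Hamming distances, are increasing for these sources.

*4) Infinite horizon and constraints.* Theorem 1 allows arbitrary nonnegative weights on the individual cost terms. This has the following consequence.

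**Corollary 1.** *Let the system run for $t=1,2,\dots$ under (A1)–(A3) and (G). For every pair $(\mathbf f,\mathbf g)$ there is a randomized sensor strategy $\mathbf f'$ such that, at every time $t$, both the expected distortion and the expected price under $(\mathbf f',\mathbf g^*)$ are at most those under $(\mathbf f,\mathbf g)$.*

*Proof.* See Appendix D. ∎

Using $\mathbf g^*$ therefore loses nothing for discounted cost, for long-run average cost, or under upper bounds on expected prices and distortions. The corollary makes no claim about the form of $\mathbf f'$.

## VII. Conclusion

The structure found in [1] persists under packet drops when each unit of energy multiplies the drop probability by the same factor. Within the channel class of Section V, this condition is also necessary for the Kalman-like estimator to be optimal for all sources and harvests considered here. Our proof uses acknowledgments and an estimator that does not see failed attempts. It does not cover arbitrary system matrices. We also leave open whether the transmit energy is nondecreasing in the battery level when there are several nonzero energy levels.

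## Appendix A: Proof of Lemma 2

**(a)** Let $x\in\mathcal X_\sigma$ and $y\in\{x,\sigma x\}$. By the first part of (6), the numbers $\rho(x-\tilde z),\rho(\sigma x-\tilde z)$ are the numbers $\rho(y-z),\rho(\sigma y-z)$ in some order. By both parts of (6), $\rho(x-\tilde z)\le\rho(\sigma x-\tilde z)$. Since $\theta\le1$, giving weight $1$ to the smaller number minimizes the weighted sum.

**(b)** The map $e\mapsto\min(e+n,B)$ preserves order and does not enlarge differences. An admissible $\theta$ therefore remains admissible.

**(c)** Let $\nu'$ be the restriction of $\nu$ to $\mathcal X_\sigma$, halved on the fixed points of $\sigma$. Then, for $h\ge0$,

$$\int h\,d\nu=\int[h(z)+h(\sigma z)]\,d\nu'(z).$$

Fix $x\in\mathcal X_\sigma$, and put $\alpha(z)=\mu_t(z-x)$ and $\beta(z)=\mu_t(\sigma z-x)$. By (6), $\alpha\ge\beta\ge0$ on $\mathcal X_\sigma$. Also by (6), for $\tau\in\{\mathrm{id},\sigma\}$,

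$$P_th(\tau x)=\int\big\{(\alpha-\beta)(z)\,h(\tau z)+\beta(z)\,[h(z)+h(\sigma z)]\big\}\,d\nu'(z).$$

Consequently, $P_tG(\tau x,e_1)+\theta P_tG(\sigma\tau x,e_2)$ is the $\nu'$-integral of

$$(\alpha-\beta)\big[G(\tau z,e_1)+\theta G(\sigma\tau z,e_2)\big]+\beta\big[G(z,e_1)+G(\sigma z,e_1)\big]+\theta\beta\big[G(z,e_2)+G(\sigma z,e_2)\big].$$

By (7), none of the three brackets increases when $G$ is replaced by $F$ and $\tau$ by the identity. For the last two brackets, use (7) with equal energy levels and weight $1$. The resulting integral is $P_tF(x,e_1)+\theta P_tF(\sigma x,e_2)$.

**(d)** Suppress $t$ and $s$, and fix $x$, $y$ and $e_1\ge e_2$. Let $u_1$ attain $\Psi G(y,e_1)$ and let $u_2$ attain $\Psi G(\sigma y,e_2)$. Put $l_i=e_i-u_i$. The right side of the required inequality is

$$\big[c(u_1)+\theta c(u_2)\big]+\big[p^{u_1}G(y,l_1)+\theta p^{u_2}G(\sigma y,l_2)\big]+\big[(1-p^{u_1})K(l_1)+\theta(1-p^{u_2})K(l_2)\big].\tag{10}$$

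We must find feasible actions $v_1$ at $(x,e_1)$ and $v_2$ at $(\sigma x,e_2)$ whose cost for $F$ is at most (10). Both sides of (7) are affine in $\theta$, so only the two endpoints need checking. For $\theta=0$, take $v_1=u_1$ and use $F(x,l_1)\le G(y,l_1)$. Now let $\theta=p^{e_1-e_2}$.

*Case 1: $l_1\ge l_2$.* Take $v_i=u_i$. The first and third brackets are unchanged. Since $\theta p^{u_2}=p^{u_1}p^{l_1-l_2}$, inequality (7) at levels $l_1\ge l_2$ shows that the second bracket does not increase.

*Case 2: $j=l_2-l_1>0$.* Exchange the two reserves by taking

$$v_1=u_1-j=u_2+(e_1-e_2),\qquad v_2=u_2+j=u_1-(e_1-e_2).$$

Both actions lie in $[u_2,u_1]$, and they leave $l_2$ and $l_1$ units, respectively. They are therefore feasible. They satisfy

$$p^{v_1}=\theta p^{u_2},\qquad\theta p^{v_2}=p^{u_1}=p^{v_1}p^j.$$

Apply (7) at levels $l_2>l_1$, with weight $p^j$ and with $\sigma y$ in place of $y$. Multiplying by $p^{v_1}$ gives

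$$p^{v_1}F(x,l_2)+\theta p^{v_2}F(\sigma x,l_1)\le\theta p^{u_2}G(\sigma y,l_2)+p^{u_1}G(y,l_1).$$

So the second bracket does not increase.

The third bracket becomes $(1-\theta p^{u_2})K(l_2)+(\theta-p^{u_1})K(l_1)$. It changes by $(1-\theta)[K(l_2)-K(l_1)]$, which is nonpositive by Lemma 1.

The first bracket changes by

$$\theta\,[c(u_2+j)-c(u_2)]-[c(u_1)-c(u_1-j)].$$

This is nonpositive because $\theta\le1$, $u_1-j\ge u_2$, and $c$ is nondecreasing and convex. ∎

## Appendix B: Proof of Theorem 2

We suppress $t$ and $s$ where possible.

**Part 1.** Fix $d$, and put $\Gamma(l)=H(d,l)-H(0,l)$. Lemma 4 gives $\Gamma(l)\ge p\,\Gamma(l-1)$, so $p^u\Gamma(e-u)$ is nonincreasing in $u$. By (2),

$$Q(d,e+1,u+1)-Q(d,e,u)=c(u+1)-c(u)-(1-p)p^u\Gamma(e-u),$$

and this is nondecreasing in $u$.

Let $u=u^*(d,e)$, and suppose that $u^*(d,e+1)=v+1$ with $v>u$. The action $v$ is feasible at level $e$, so $Q(d,e,v)\ge Q(d,e,u)$. Hence $Q(d,e+1,v+1)\ge Q(d,e+1,u+1)$, which contradicts the choice of the smallest minimizer. Thus $u^*(d,e+1)\le u^*(d,e)+1$.

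**Part 2.** For a function $h$ on $\mathcal X$, let $Rh=ph+(1-p)h(0)$. For $F$ on $\mathcal X\times\mathcal E$, let $\Delta_eF=F(\cdot,e-1)-F(\cdot,e)$ when $1\le e\le B$, and let $\Delta_eF=0$ when $e>B$. Say that $F$ has *Property M* if, for all $e\ge1$,

$$\Delta_eF\text{ is nonnegative and increasing},\qquad\Delta_{e+1}F\le R\Delta_eF.$$

The function $J_{T+1}=0$ has this property. We show that it passes from $J_{t+1}$ to $H_t$, and from $H_t$ to $J_t$, for every environment state.

*Step 1.* By (1), $\Delta_eH_t$ is the expectation, over $(S_{t+1},N_t)$, of $P_{t+1}\Delta_{e+N_t}J_{t+1}$.

Let $h\ge0$ be increasing. For any mirror with $0\in\mathcal X_\sigma$, Lemma 2(a) gives $h\preceq_\sigma h$. Lemma 2(c) and the choice of mirrors in Lemma 4 then show that $P_{t+1}h$ is increasing. Also $h(0)\le P_{t+1}h(0)$, so $P_{t+1}Rh\le RP_{t+1}h$. Therefore $H_t$ has Property M.

*Step 2.* If $L(s)=0$, then $J_t=H_t$ in that state. Suppose $L(s)=1$. For $1\le e\le B$, define

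$$\delta_e=\Delta_eH,\qquad\xi_e=(1-p)[H(\cdot,e-1)-K(e-1)]-c(1),\qquad\Lambda_e=Q(\cdot,e,0)-Q(\cdot,e,1).$$

The function $\xi_e$ is increasing by Lemma 4. Direct substitution gives

$$\Lambda_e=\xi_e-\delta_e,\qquad\Lambda_{e-1}=\xi_e-R\delta_{e-1}\quad(e\ge2).$$

Property M for $H$ now yields $\Lambda_e\ge\Lambda_{e-1}$. Since $u^*=1$ exactly when $\Lambda_e>0$, the action is nondecreasing in $e$.

It remains to check Property M for $J$. We have $J(\cdot,0)=H(\cdot,0)$, and $J(\cdot,e)=H(\cdot,e)-\Lambda_e^+$ for $e\ge1$. Hence

$$\Delta_1J=\max(\delta_1,\xi_1),\qquad\Delta_eJ=\min\{\max(\delta_e,\xi_e),\,R\delta_{e-1}\}\quad(2\le e\le B).$$

These functions are increasing, and $\Delta_eJ\ge\delta_e\ge0$. For $e<B$ we obtain $\Delta_{e+1}J\le R\delta_e\le R\Delta_eJ$. For $e\ge B$ the inequality $\Delta_{e+1}J\le R\Delta_eJ$ is trivial. ∎

## Appendix C: The Instance in Theorem 3

Suppose that (G) fails. Given deterministic $S_1$, $E_1$ and harvests, a *plan* is a feasible deterministic rule that selects each $U_t$ from $S_{1:t}$. Its *miss vector* $w$ has entries

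$$w_t=\mathbb E\prod_{k\le t}q(S_k,U_k),$$

the probabilities that nothing has been delivered by time $t$. For a fixed horizon, the set $\mathcal W$ of miss vectors is finite.

**Step 1: An instance in which no miss vector minimizes both $w_1$ and $w_T$.** Let $\phi(e)$ be the minimum of $\prod_jq(s_j,u_j)$ over all finite lists with $1\le u_j\le L(s_j)$ and $\sum_ju_j\le e$. Then

$$\phi(u)\le q(s,u),\qquad\phi(e+e')\le\phi(e)\phi(e').$$

A sensor with $e$ units and no further harvest cannot make its miss probability smaller than $\phi(e)$. By irreducibility, it can approach $\phi(e)$ over a long horizon by waiting for the states of a minimizing list in turn. There are two cases.

- Suppose $q(s,u)>\phi(u)$ for some $s$ and $1\le u\le L(s)$. Take $S_1=s$, $E_1=u$ and no harvest. A plan that minimizes $w_1$ spends everything at time 1 and has $w_T=q(s,u)$. For large $T$, another plan has a smaller $w_T$.

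- Otherwise $q(s,u)=\phi(u)$ for all $s$ and $1\le u\le L(s)$. Since (G) fails, $\phi(n+1)<\phi(1)\phi(n)$ for some $1\le n<\max_sL(s)$. Take $S_1$ with $L(S_1)\ge1$, $E_1=1$, $N_1=n$ and no later harvest. A plan that minimizes $w_1$ has $U_1=1$, and hence $w_T\ge\phi(1)\phi(n)$. A plan with $U_1=0$ has $E_2=n+1\le B$. For large $T$, such a plan achieves $w_T<\phi(1)\phi(n)$.

Fix such an instance and horizon.

**Step 2: A tie.** For $w\in\mathcal W$, let $C_w(\lambda)=\sum_{t=1}^T\lambda^{2t-2}w_t$. Let $O_w$ be the set of $\lambda>0$ at which $w$ minimizes this sum. These finitely many sets are closed in $(0,\infty)$ and cover it.

For small $\lambda$, every minimizer minimizes $w_1$. For large $\lambda$, every minimizer minimizes $w_T$. By Step 1, no $O_w$ is the whole half-line. Since the half-line is connected, two of the sets intersect.

Fix $\lambda$ at which distinct vectors $w,w'$ both attain the minimum $C^*$. After relabeling, there is a time $\tau$ with $w_\tau>w'_\tau$. Take $Z_1\sim\mathcal N(0,1)$ and $Z_t\sim\mathcal N(0,\eta^2)$ for $t\ge2$.

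**Step 3: A lower bound for $\mathbf g^*$.** Before the first delivery, $\mathbf g^*$ outputs zero. Condition on $X_{1:T}$ and on the sensor's private randomness. The decisions made while nothing has been delivered then form a plan. Discarding all distortion after the first delivery, we get

$$\inf_{\mathbf f}\mathcal J(\mathbf f,\mathbf g^*)\ge\mathbb E\min_{v\in\mathcal W}\sum_tv_tX_t^2\ge C^*-\sum_t\mathbb E\big|X_t^2-\lambda^{2t-2}X_1^2\big|.\tag{11}$$

The right side tends to $C^*$ as $\eta\to0$.

**Step 4: A better pair.** Let the sensor follow a plan for $w$ if $X_1>0$, and a plan for $w'$ otherwise. After the first delivery it stays silent. The estimator produces the same outputs as $\mathbf g^*$, with one exception: at time $\tau$ it outputs $\lambda^{\tau-1}b$ if nothing has yet been delivered.

For $\eta=0$, the cost of this pair is

$$C^*+\lambda^{2\tau-2}\Big[\frac{w_\tau+w'_\tau}{2}\,b^2-(w_\tau-w'_\tau)\,\mathbb E|X_1|\;b\Big].\tag{12}$$

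Fix $b>0$ so small that (12) is less than $C^*$. The delivery times are independent of $Z_{2:T}$, so a positive $\eta$ adds only $O(\eta^2)$ to the cost. Comparison with (11) proves the strict inequality for all sufficiently small $\eta>0$. ∎

## Appendix D: Proof of Corollary 1

We describe sensor strategies in sequence form, as in [20]. Let $\zeta_t$ record $E_{1:t}$, $S_{1:t}$, $U_{1:t}$ and the delivery times before $t$. It has finitely many possible values. For a given strategy, let $\kappa_t(x_{1:t},\zeta_t)$ be the product of the probabilities with which it selects the actions recorded in $\zeta_t$.

These functions take values in $[0,1]$ and vanish when the last action is infeasible. Their sum over the last action is $\kappa_{t-1}$, with $\kappa_0=1$. Conversely, any family satisfying these conditions almost surely comes from a strategy: take ratios of consecutive terms, and stay silent where the denominator vanishes or the conditions fail.

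Regard each $\kappa_t(\cdot,\zeta)$ as an element of $L^\infty$ of the law of $X_{1:t}$. The conditions above are convex and weak-star closed. By the Banach–Alaoglu and Tychonoff theorems, the set $\mathcal K$ of all such families is convex and compact in the product of the weak-star topologies.

Under $\mathbf g^*$, the expected distortion at time $t$ is a fixed finite linear combination of terms

$$\mathbb E\big[\kappa_t(X_{1:t},\zeta)\,\rho_t(X_t-A^{t-l}X_l)\big],$$

where $l$ is the last delivery time, or zero if there is none. By (A2), this is a continuous linear function on $\mathcal K$. The same holds for the expected price.

Fix $T$. Let $\gamma$ list the expected distortions and prices of $(\mathbf f,\mathbf g)$ up to time $T$, omitting infinite entries. Let $\mathcal C$ be the set of corresponding vectors attainable with $\mathbf g^*$. It is compact and convex.

If $\mathcal C$ contained no vector $v\le\gamma$, strict separation would give nonnegative weights $\chi$ with $\min_{v\in\mathcal C}\chi\cdot v>\chi\cdot\gamma$. This contradicts Theorem 1 for the distortions and prices weighted by $\chi$.

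Hence the elements of $\mathcal K$ that satisfy the required inequalities up to time $T$ form a nonempty closed set. These sets decrease with $T$, so by compactness they have a common element. It defines $\mathbf f'$. ∎
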